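\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\nHD}{\operatorname{nHD}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bP}{\bm{P}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Exact computation of the halfspace depth\\ in $o(n^{d-1})$ time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
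The best worst-case bound known for the exact halfspace depth of a point
w.r.t.\ $n$ data points in fixed dimension $d\ge3$ is $O(n^{d-1})$. For
rational data with $O(\log n)$ bits per coordinate, we lower this bound by a
factor $(\log n)^{d-2}$, up to powers of $\log\log n$. The algorithm is
deterministic, runs on a word RAM in linear space, and admits ties and all
other degeneracies. The depth is written as a minimum over local problems of
nearly logarithmic size, and each of them is solved in time nearly linear in
its size. The same method yields the depths of all $n$ data points in $o(n^d)$
time for every $d\ge2$.
\end{abstract}

\section{Introduction}

Tukey (1975) proposed to measure how central a point $\bz\in\R^d$ is in a data
cloud $\bX=(\bx_1,\dots,\bx_n)$ by the number of observations that every closed
halfspace around $\bz$ must contain. In its integer version, this
\emph{halfspace depth} is
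\[
\nHD(\bz\,|\,\bX)=\min_{\bp\ne\bm0}\#\{i\,|\,\bp'\bx_i\ge\bp'\bz\}\,.
\]
It is affine invariant and leads to robust estimators of location (Donoho and
Gasko, 1992). Regression depth (Rousseeuw and Hubert, 1999) and the smallest
error of a linear classifier are instances of the same minimization. When $d$
is part of the input the problem is NP-hard (Johnson and Preparata, 1978), so
we keep $d$ fixed and study the growth in $n$. Section~\ref{ssec:prev} reviews
the known algorithms and Section~\ref{ssec:barrier} the obstacles to improving
them.

\subsection{Previous approaches to exact computation}\label{ssec:prev}

Rousseeuw and Ruts (1996) need $O(n\log n)$ time for $d=2$, and Rousseeuw and
Struyf (1998) need $O(n^2\log n)$ time for $d=3$. The main theorem of
Dyckerhoff and Mozharovskyi (2016) covers all dimensions and arbitrary, possibly
degenerate, data. It expresses the depth as a minimum, over the linearly
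independent $k$-tuples of data points, of a sum of two depths in dimensions $k$
and $d-k$. The resulting algorithms take $O(n^{d-1}\log n)$ time.

For $d\ge3$ the logarithm can be removed by visiting all cells of an
arrangement of $n$ hyperplanes in $\R^{d-1}$ (Edelsbrunner, O'Rourke and Seidel,
1986; see also Edelsbrunner and Guibas, 1989). To our knowledge, the resulting
bound $O(n^{d-1})$ has not been improved, even for integer data of polynomial
size. The output-sensitive algorithms of Bremner et al.\ (2008) are faster for
points of small depth, but not in the worst case. For the depths of all $n$
data points the corresponding bound is $O(n^d)$; the planar case is treated by
Miller et al.\ (2003). For the optimal linear classifier in $\R^d$ it is also
$O(n^d)$; see the account in Munteanu, Omlor and Phillips (2026).

\subsection{Lower bounds and related speed-ups}\label{ssec:barrier}

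Building on Erickson and Seidel (1995), Munteanu, Omlor and Phillips (2026)
show that optimal linear classification in $\R^d$ requires $\Omega(n^d)$ steps
if the data are accessed only by sidedness tests. This corresponds to
$\Omega(n^{d-1})$ for the depth. They also exclude a smaller exponent under the
conjecture that affine degeneracy testing admits none. By Fischer (2026), a
smaller exponent for $d=3$ would speed up the detection of arithmetic
progressions of every fixed length.

Faster algorithms are known for some neighbouring problems. Logarithmic factors
were saved for 3SUM by Baran, Demaine and P\u{a}tra\c{s}cu (2008), and for 3SUM
and some problems on polygons by Chan (2020). Alman and Vassilevska Williams
(2026) solve 3SUM in truly subquadratic time, and Dutta, Polak and Schmidt
(2026) do so for three collinear points on a small grid. These results are not
known to apply to the depth. One difficulty is that the depth depends on the
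\emph{signs} of determinants. Hashing modulo a small prime is a good test of
whether a determinant vanishes, but it does not reveal the sign.

\subsection{Proposal}

We show that for rational data with $O(\log n)$ bits per coordinate and
$d\ge3$, the depth can be computed deterministically in time
\[
O\!\left(\frac{n^{d-1}\,(\log\log n)^{5d-4}}{(\log n)^{d-2}}\right)
\]
(Theorem~\ref{thm:main}). Up to powers of $\log\log n$, this saves a factor
$(\log n)^{d-1}$ over Dyckerhoff and Mozharovskyi (2016) and a factor
$(\log n)^{d-2}$ over the arrangement method. The exponent of $n$ is unchanged,
and the bound is not claimed for arbitrary real input.

We replace the minimum over tuples of data points by a minimum over
$O((n/g)^{d-1})$ cones of directions. In each cone only $g$ data points matter,
where $g$ is slightly smaller than $\log n$. The contribution of a cone depends
on the signs of about $g^d$ determinants. Our main new step finds all these
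signs in time nearly linear in $g$, although the determinants may vanish or
differ vastly in size. We guess their leading digits and check the guess with a
few weighted sums of squared errors. These sums are integer polynomials, so
they can be evaluated exactly from tables of residues. Their signs point to
wrong guesses, and each round halves a bound on the number of wrong guesses.

Several ingredients are borrowed. The cones come from the hierarchical cuttings
of Chazelle (1993), to which we add a rounding step. Cuttings have been combined
with precomputation for tiny subproblems by Cardinal et al.\ (2019) and by Chan
and Zheng (2022). That few tests of a richer kind can determine the signs of
many polynomials was shown by Grigoriev (2000), who does not charge for the
arithmetic. Evaluation through tables modulo small primes is due to Kedlaya and
Umans (2011). We also use isolation by pairwise independent hashing (Valiant
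and Vazirani, 1986), and we read off an index digit by digit as in sparse
recovery (Cormode and Muthukrishnan, 2005).

Section~\ref{sec:theory} develops the theory and Section~\ref{sec:alg} the
algorithms, including one for $n$ query points at once.
Section~\ref{sec:concl} concludes.

We use the following conventions. The model is the word RAM with words of
$\Theta(\log n)$ bits and the usual arithmetic, shift and Boolean operations.
An integer is \emph{short} if its absolute value is $n^{O(1)}$. A rational
number is short if its numerator and denominator are, and a vector or matrix is
short if its entries are. Arithmetic on short numbers takes constant time. All
constants may depend on $d$ and on the exponent that bounds the input. We put
\[
\ell=\lceil\log_2n\rceil\,,\qquad \lambda=\lceil\log_2\ell\rceil\,,\qquad
g=\lfloor\ell/\lambda^5\rfloor\,,\qquad D=d-1\,,
\]
and assume that $n$ is sufficiently large. Inequalities between vectors are
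meant componentwise.

\section{Theory}\label{sec:theory}

Let $d\ge3$ and let the input be short. We subtract $\bz$ from the data and
multiply each point by a positive integer that clears its denominators. Points
equal to $\bm0$ are removed, and their number is added to the depth at the end.
Since $n$ is used only as an upper bound for the number of points, we may assume
that $\bz=\bm0$ and $\bx_1,\dots,\bx_n\in\Z^d\setminus\{\bm0\}$, with entries
bounded in absolute value by a short integer $U\ge1$.

A \emph{sign cell} is a nonempty set
$\{\bp\,|\,s_i\,\bp'\bx_i>0\text{ for all }i\}$ with $s_i\in\{-1,1\}$. The count
$\#\{i\,|\,\bp'\bx_i\ge0\}$ is constant on each sign cell. A small perturbation
of $\bp$ cannot increase the count, so its minimum is attained on a sign cell.

By a \emph{cone} we mean a set $K=\{\bP_K\bal\,|\,\bal>\bm0\}$, where $\bP_K$ is
a nonsingular integer $d\times d$ matrix. An index $i$ is \emph{undecided} in
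$K$ if $\bp'\bx_i$ takes both signs on $K$. For any other index, $\bp'\bx_i$ has
a constant nonzero sign on $K$. Let $I_K$ be the set of undecided indices, and
let $n_K^+$ be the number of indices with constant positive sign. For a list
$\bY$ of vectors $\by_i$ we define the \emph{local depth}
\[
\nHD_+(\bY)=\min_{\bal>\bm0}\#\{i\,|\,\bal'\by_i\ge0\}\,.
\]
With $\bX_{I_K}=(\bx_i)_{i\in I_K}$, the smallest count on $K$ is then
$n_K^++\nHD_+(\bP_K'\bX_{I_K})$.

The cones will be built from simplices in $\R^D$. All simplices are open and
$D$-dimensional. The following lemma is the refinement step of Chazelle (1993).
We prove it in the appendix, since we need it for degenerate input and with
control of the size of the numbers.

\begin{lemma}\label{lem:refine}
There are integers $\rho\ge2$ and $C\ge1$, depending only on $d$, with the
following property. Let $\Delta$ be a simplex with short vertices, and let $H$
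be a list of $m\ge1$ hyperplanes with short coefficients that meet $\Delta$. Let
$v$ be the number of ordered $D$-tuples from $H$ whose intersection is a single
point of $\Delta$. In $O(m)$ time one can find at most $\rho^D/2+Cv/m^D$
disjoint simplices in $\Delta$, with short vertices, whose closures cover
$\Delta$ and each of which is met by at most $m/\rho$ members of $H$.
\end{lemma}

Repeated refinement would make the coordinates grow. We prevent this by giving
up a little volume.

\begin{lemma}\label{lem:round}
Let $\Delta_0$ be a simplex with short vertices and let $\zeta\in(0,1)$ be
short. There is a short integer $Q$ with the following property. Any simplex
$\Delta\subset\Delta_0$ with short vertices can in constant time be either
discarded or replaced by a simplex contained in it with vertices in
$Q^{-1}\Z^D$, such that the volume lost is at most $\zeta$.
\end{lemma}
\noindent\textbf{Proof:} Let the short integer $W\ge1$ bound the diameter and
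the volume of $\Delta_0$. Discard $\Delta$ if its volume is at most $\zeta$.
Otherwise its heights are at least $\zeta/W^{D-1}$, so its barycentric
coordinates are Lipschitz with constant $W^{D-1}/\zeta$.

Let $\gamma=\zeta/(C_1W)$ for a large integer $C_1=C_1(d)$, and let
$Q=\lceil dW^{D-1}/(\gamma\zeta)\rceil$. Replace each of the vertices
$\ba_1,\dots,\ba_d$ by $(1-d\gamma)\ba_j+\gamma\sum_i\ba_i$, and round the
result to $Q^{-1}\Z^D$. Rounding changes each barycentric coordinate by less
than $\gamma$. Hence the matrix $\Gamma$ of barycentric coordinates of the new
points has positive entries, and each entry differs from that of the identity
matrix by at most $d\gamma$. If $C_1$ is large enough, then
$\det\Gamma\ge1-C_1\gamma>0$. So the new points span a simplex inside $\Delta$,
and the volume lost is at most $C_1\gamma W=\zeta$.\qed

\begin{theorem}\label{thm:dec}
There is a family $\mathcal K$ of $O((n/g)^{d-1})$ cones with short matrices
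such that $\#I_K\le g$ for all $K\in\mathcal K$ and every sign cell meets some
$K\in\mathcal K$. Consequently,
\begin{equation}\label{eq:dec}
\nHD(\bm0\,|\,\bX)=\min_{K\in\mathcal K}
\Bigl[n_K^++\nHD_+(\bP_K'\bX_{I_K})\Bigr]\,.
\end{equation}
The triples $(\bP_K,I_K,n_K^+)$ can be generated one after another in total time
$O(n^{d-1}/g^{d-2})$ and space $O(n)$.
\end{theorem}
\noindent\textbf{Proof:} We use the two charts $\bp=(\bu,\omega)$ with
$\bu\in\R^D$ and $\omega=\pm1$. In each chart, $\bx_i$ defines the hyperplane
$\{\bu\,|\,(\bu,\omega)'\bx_i=0\}$, unless this set is empty.

First, every sign cell contains a cube that is not too small. Take a point of
the cell whose coordinates are nonzero, with signs $t_1,\dots,t_d$. The
polyhedron given by all $s_i\,\bp'\bx_i\ge1$ and all $t_jp_j\ge1$ is nonempty
and contains no line. So it has a vertex $\bp^*$, and Cramer's rule gives
$\|\bp^*\|_\infty\le R:=d!\,U^d$. Write $\bp^*/|p_d^*|=(\bu^*,\omega)$. Then
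$\|\bu^*\|_\infty\le R$ and $|(\bu^*,\omega)'\bx_i|\ge1/R$ for all $i$. Hence
the cube of side $1/(dUR)$ centred at $\bu^*$ lies in the sign cell. Its volume
is $v_0=(dUR)^{-D}$.

In each chart we build a tree of simplices. The root is a simplex $\Delta_0$
with short integer vertices that contains $[-R-1,R+1]^D$. The simplices of level
$j$ will be disjoint, and each will be met by at most $n/\rho^j$ hyperplanes. If
such a simplex is met by at most $n/\rho^{j+1}$ hyperplanes, it is its own only
child. Otherwise we subdivide it by Lemma~\ref{lem:refine} and apply
Lemma~\ref{lem:round} to the parts, with a value $\zeta$ fixed below. The
surviving parts are its children. All vertices in the tree lie on the same grid
$Q^{-1}\Z^D$, so they stay short. We stop at the first level $J$ with
$n/\rho^J\le g$. Thus $\rho^J\le\rho n/g$.

Let $N_j$ be the number of simplices produced for level $j$, including the
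discarded ones. The numbers $v$ of the simplices of one level add up to at most
$n^D$, because these simplices are disjoint. Therefore
\[
N_{j+1}\le\tfrac12\rho^DN_j+C\rho^{(j+1)D}\,,
\]
and induction gives $N_j\le2C\rho^{jD}$. In particular, at most $C_2n^D$
simplices are produced in all, where the integer $C_2$ does not depend on
$\zeta$. We choose $\zeta=v_0/(2C_2n^D)$. The simplices of level $J$ then cover
$\Delta_0$ up to volume $v_0/2$, so each of the above cubes meets one of them.

A simplex of level $J$ with vertices $\ba_1,\dots,\ba_d$ gives the cone whose
matrix has the columns $Q(\ba_j,\omega)$. An index is undecided in this cone
exactly if its hyperplane meets the simplex. This proves the properties of
$\mathcal K$. Each term in \eqref{eq:dec} is the count of some direction, and a
cone that meets an optimal sign cell attains the depth. This proves
\eqref{eq:dec}.

Finally, every node has $O(1)$ children, since $v\le m^D$. Their lists of
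undecided indices and their numbers $n_K^+$ are found by scanning the list of
the parent. As $D\ge2$, the total time is
$O(\sum_{j\le J}\rho^{jD}n/\rho^j)=O(n(n/g)^{D-1})$. A depth-first traversal
stores $O(\sum_jn/\rho^j)=O(n)$ words.\qed

\medskip
We now turn to the terms of \eqref{eq:dec}. Adding copies of $-(1,\dots,1)'$
does not change a local depth. So we may assume that $\bY=\bP_K'\bX_{I_K}$ has
exactly $g$ columns. Its entries are bounded in absolute value by a short
integer $V$ that is the same for all cones. The next proposition is a standard
fact about oriented matroids.

\begin{proposition}\label{prop:minors}
From the signs of the $d\times d$ minors of the matrix $(\bm I_d,\bY)$ one can
compute, in time $3^gg^{O(1)}$, all vectors $(\sgn\bal'\by_i)_{i\le g}$ with
$\bal>\bm0$, and hence $\nHD_+(\bY)$.
\end{proposition}
\noindent\textbf{Proof:} Let $\bv_1,\dots,\bv_{d+g}$ be the columns of the
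matrix. Consider $s\in\{-1,0,1\}^{d+g}$ with $s_1=\dots=s_d=1$. The vectors
$\bal$ with $\sgn\bal'\bv_i\in\{0,s_i\}$ for all $i$ form a pointed polyhedral
set, closed under nonnegative linear combinations. It is generated by its
extreme rays. Each of them, seen as a linear form, is a positive multiple of
some $\pm\det(\bv_{i_1},\dots,\bv_{i_{d-1}},\,\cdot\,)$.

Thus $s$ is the sign vector of some $\bal$ if and only if, for every $i$ with
$s_i\ne0$, one of these forms belongs to the set and does not vanish at $\bv_i$.
For sufficiency, add up these forms. The condition involves only signs of
minors, and we test it for all $3^g$ vectors $s$.\qed

\medskip
Regard the minors as polynomials $f_0,\dots,f_{M-1}$ of degree at most $d$ in
the $dg$ entries of $\bY$. After adding zero polynomials, $M=2^\mu$ with
$1\le\mu=O(\lambda)$. We call $\bY$ \emph{admissible} if its entries are
integers in $[-V,V]$. Choose an integer $B=O(\ell)$ with $|f_i(\bY)|\le2^B$ for
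all $i$ and all admissible $\bY$. Put
\[
\theta_j=(16M)^{j-\mu-2}\quad(0\le j\le\mu+1)\,,\qquad t=(\mu+4)(\mu+2)+3\,.
\]
Then $\theta_{j+1}=16M\theta_j$, $\theta_{\mu+1}<1$ and $2^{1-t}=\theta_0/4$.

Let $\Phi$ be the set of integers in $[-2^B,2^B]$ of the form $a2^e$, with
integers $|a|<2^t$ and $e\ge0$. It has $2^{O(\lambda^2)}$ elements, each
described by $O(\lambda^2)$ bits. For real $a$, let $\fl(a)$ be the element of
$\Phi$ closest to $a$ in the closed interval between $0$ and $a$. For an integer
$a\in[-2^B,2^B]$ this keeps the $t$ leading binary digits, so
\begin{equation}\label{eq:fl}
\sgn\fl(a)=\sgn a\,,\qquad|a-\fl(a)|\le\tfrac14\theta_0\,|\fl(a)|\,.
\end{equation}
The \emph{type} of $\bY$ is the vector $\tau(\bY)=(\fl(f_i(\bY)))_{0\le i<M}$.
Let $\T$ be the set of types of all real $d\times g$ matrices.

\begin{proposition}\label{prop:types}
The set $\T$ has $2^{O(g\lambda^2)}$ elements and can be listed in time
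$2^{O(g\lambda^2)}$.
\end{proposition}
\noindent\textbf{Proof:} We use Renegar (1992, Proposition~4.1): $s$ integer
polynomials of degree at most $d$ in $m$ variables, with $L$-bit coefficients,
take at most $(sd)^{O(m)}$ sign vectors on $\R^m$, and these can be listed with
$L^{O(1)}(sd)^{O(m)}$ bit operations. The type is determined by the signs of the
polynomials $f_i-\varphi$ with $\varphi\in\Phi$. Here $s=2^{O(\lambda^2)}$,
$m=dg$ and $L=O(\ell)$.\qed

\medskip
Types are compared by their relative errors. For an integer $c$, let
$\langle c\rangle$ be the largest power of two not exceeding $\max\{|c|,1\}$, and
put $\delta(a,c)=|a-c|/\langle c\rangle$. For $\tau,c\in\T$ let
\[
E_j(\tau,c)=\{i\,|\,\delta(\tau_i,c_i)>\theta_j\}\,,\qquad M_j=M/2^j\,.
\]
We call $c$ a \emph{$j$-guess} for $\tau$ if $\#E_j(\tau,c)\le M_j$. Every $c$
is a $0$-guess. If $c$ is a $(\mu+1)$-guess, then $\delta(\tau_i,c_i)<1$ for all
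$i$. Since $\tau_i$ and $c_i$ are integers, this gives
\begin{equation}\label{eq:signs}
\sgn c_i=\sgn\tau_i\quad\text{for all }i\,.
\end{equation}
It remains to pass from a $j$-guess to a $(j+1)$-guess. Fix
$j\in\{0,\dots,\mu\}$ and $c\in\T$. An index $i$ is called \emph{gross} for
$\tau$ if $\delta(\tau_i,c_i)>4M\theta_j$.

\begin{lemma}\label{lem:gross}
Let $\sigma,\tau\in\T$. Every $i\in E_{j+1}(\tau,\sigma)$ is gross for $\sigma$
or for $\tau$.
\end{lemma}
\noindent\textbf{Proof:} Suppose that $i$ is gross for neither. Then
$|\tau_i-\sigma_i|\le8M\theta_j\langle c_i\rangle$. Moreover
$\langle\sigma_i\rangle\ge\langle c_i\rangle/2$. This is trivial if
$\langle c_i\rangle=1$. Otherwise $4M\theta_j\le1/2$ gives
$|\sigma_i|\ge\langle c_i\rangle/2$, which is a power of two. Hence
$\delta(\tau_i,\sigma_i)\le16M\theta_j=\theta_{j+1}$.\qed

\begin{proposition}\label{prop:tests}
Let $k=32\lceil\log_2\#\T\rceil+1$. In time $2^{O(g\lambda^2)}$ one can find
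sets $S_1,\dots,S_k\subset\{0,\dots,M-1\}$, depending only on $j$ and $c$, with
the following property. If $c$ is a $j$-guess for both $\sigma\in\T$ and
$\tau\in\T$, and $\sigma$ is not a $(j+1)$-guess for $\tau$, then for some $a$
\[
S_a\cap\bigl(E_j(\sigma,c)\cup E_j(\tau,c)\bigr)=\{i\}
\quad\text{with}\quad i\in E_{j+1}(\tau,\sigma)\,.
\]
\end{proposition}
\noindent\textbf{Proof:} Fix such a pair and put
$E=E_j(\sigma,c)\cup E_j(\tau,c)$. Then $\#E\le2M_j$. The set
$E_{j+1}(\tau,\sigma)$ has more than $M_j/2$ elements, and it is contained in
$E$ by Lemma~\ref{lem:gross}.

Identify the indices with $\mathbb F_2^\mu$. Let $S$ be the set of zeros of a
uniformly random affine map $\mathbb F_2^\mu\to\mathbb F_2^{\mu-j+2}$. The
events $i\in S$ are pairwise independent and have probability $1/(4M_j)$. So for
each $i\in E$,
\[
\Pr\bigl(S\cap E=\{i\}\bigr)\ge\frac1{4M_j}\Bigl(1-\frac{2M_j}{4M_j}\Bigr)
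=\frac1{8M_j}\,.
\]
These events are disjoint. Hence $S$ serves the pair with probability at least
$1/16$.

Consequently, for any collection of pairs, one of the $2^{O(\mu^2)}$ affine maps
serves at least a sixteenth of them. We find such a map by exhaustive search,
remove the pairs it serves, and repeat. Since $(\#\T)^2(15/16)^k<1$, no pair is
left after $k$ steps.\qed

\medskip
Let $i_{(\beta)}$ be the $\beta$-th binary digit of $i$. For $1\le a\le k$ and
$0\le\beta<\mu$ we define the \emph{test polynomials}
\[
F_{a,\beta}(\bY)=\sum_{i\in S_a}\bigl(2i_{(\beta)}-1\bigr)\,
\frac{4^B}{\langle c_i\rangle^2}\,\bigl(f_i(\bY)-c_i\bigr)^2\,.
\]
They have integer coefficients, and their values at admissible matrices are
short. Let $i_a$ be the index whose $\beta$-th digit is $1$ exactly if
$F_{a,\beta}(\bY)>0$, and let $\varphi_a=\fl(f_{i_a}(\bY))$. The list
$(i_a,\varphi_a)_{a\le k}$ is the \emph{report} of $\bY$.

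A type $\sigma\in\T$ is \emph{compatible} with a report if $c$ is a $j$-guess
for $\sigma$ and, for every $a$,
\begin{itemize}
\item[(i)] $\sigma_{i_a}=\varphi_a$;
\item[(ii)] if $S_a\cap E_j(\sigma,c)=\{i\}$ and $i$ is gross for $\sigma$, then
$i_a=i$.
\end{itemize}
This condition depends on $\bY$ only through the report.

\begin{proposition}\label{prop:step}
Let $\bY$ be admissible and let $c$ be a $j$-guess for $\tau=\tau(\bY)$. Then
$\tau$ is compatible with the report of $\bY$, and every compatible type is a
$(j+1)$-guess for $\tau$.
\end{proposition}
\noindent\textbf{Proof:} Condition (i) holds for $\tau$ by definition. For (ii)
put $\xi_i=\delta(\tau_i,c_i)$ and $\eta_i=\delta(f_i(\bY),c_i)$. Since
$|\tau_i|\le(2+\xi_i)\langle c_i\rangle$, inequality \eqref{eq:fl} gives
\[
|\eta_i-\xi_i|\le\tfrac14\theta_0(2+\xi_i)\,.
\]
Recall that $\theta_0\le\theta_j\le1$. If $\xi_i\le\theta_j$, it follows that
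$\eta_i\le2\theta_j$. If $\xi_i>4M\theta_j$, it follows that
$\eta_i\ge\frac34\xi_i-\frac12\theta_j>2M\theta_j$. Under the hypothesis of
(ii), therefore,
\[
\eta_i^2>4M^2\theta_j^2\ge\sum_{h\in S_a\setminus\{i\}}\eta_h^2\,.
\]
Now $F_{a,\beta}(\bY)=4^B\sum_{h\in S_a}(2h_{(\beta)}-1)\eta_h^2$. So the term of
$i$ determines the sign for every $\beta$, and $i_a=i$.

Next let $\sigma$ be compatible, and suppose that it is not a $(j+1)$-guess for
$\tau$. Take $a$ and $i$ from Proposition~\ref{prop:tests}. By
Lemma~\ref{lem:gross}, $i$ is gross for one of the two types. Applying (ii) to
that type gives $i_a=i$. Applying (i) to both types then gives
$\sigma_i=\varphi_a=\tau_i$. This contradicts $i\in E_{j+1}(\tau,\sigma)$.\qed

\section{Algorithms}\label{sec:alg}

By Proposition~\ref{prop:step}, $\mu+1$ reports determine the signs of all
minors. We first show how to obtain a report quickly and then assemble the
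algorithms. The tables used below depend on $n$, $d$ and $V$, but not on the
data. The time to build them is included in the final bounds.

\subsection{Evaluation of the test polynomials}

For given $j$ and $c$ there are $k\mu=O(g\lambda^3)=O(\ell/\lambda^2)$ test
polynomials. Each may have on the order of $g^d$ terms, so we cannot afford to
add up its terms.

\begin{lemma}\label{lem:eval}
After preprocessing in time $n^{1/2+o(1)}$, the following holds for all $j$ and
$c$. Given an admissible $\bY$, the exact values of all $F_{a,\beta}(\bY)$ can
be found in time $O(\ell)$.
\end{lemma}
\noindent\textbf{Proof:} Let $\pi_1,\dots,\pi_r$ be the first $r$ primes and
$\Pi$ their product. Since $\Pi\ge r!$, we can choose a power of two
$r=\Theta(\ell/\lambda)$ such that $r\ge\max\{dg,k\mu\}$ and $\Pi$ exceeds twice
the absolute value of every test polynomial at every admissible matrix. Each
$\pi_s$ has $O(\lambda)$ bits, so $\Pi$ is short.

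A \emph{row} consists of $r$ fields of $b=O(\lambda)$ bits each. It occupies
$O(1)$ words. An $r\times r$ array of fields, stored by rows, can be transposed
in time $O(r\log r)=O(\ell)$ by a well-known method. For each digit position
$e<\log_2r$, exchange digit $e$ of the row index with digit $e$ of the column
index. For each pair of rows whose indices differ only in digit $e$, this takes
$O(1)$ shifts and maskings. Arrays with fewer rows are filled up with zeros.

The evaluation has three steps.

\emph{Reduction.} For each entry $y$ of $\bY$, split the binary expansion of
$y+V$ into $O(1)$ pieces of at most $\ell/2$ bits. For each position and value
of a piece, a table holds the row of residues of its contribution modulo
$\pi_1,\dots,\pi_r$. We add the rows of the pieces, having chosen $b$ so that no
field overflows. Field $s$ of the sum is congruent to $y+V$ modulo $\pi_s$.
After one transposition, row $s$ describes all of $\bY$ modulo $\pi_s$, in its
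first $dgb$ bits.

\emph{Lookup.} These bits, together with $j$, $c$ and $s$, address a table. Its
entry is the row of the residues of all $k\mu$ test polynomials modulo $\pi_s$.
After $r$ lookups and a second transposition we have, for each test polynomial,
one row with its residues modulo all the primes.

\emph{Reconstruction.} By the Chinese remainder theorem, the value modulo $\Pi$
is a fixed linear combination of these residues. Split the row into $O(1)$
groups of fields with at most $\ell/2$ bits each, and look up the partial sum of
each group. Add the partial sums and reduce to $(-\Pi/2,\Pi/2]$. This gives the
exact value in constant time.

The three steps take $O(\ell)$ time. The tables for reduction and reconstruction
have $O(\sqrt n)$ entries. The lookup table has
$(\mu+1)\,\#\T\,r\,2^{dgb}=n^{o(1)}$ entries. Once $\T$ and the sets $S_a$ are
known, every entry is computed in time $\ell^{O(1)}$. By
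Propositions~\ref{prop:types} and~\ref{prop:tests}, finding $\T$ and the sets
for all $j$ and $c$ takes time $n^{o(1)}$.\qed

\subsection{Signs of all minors}

A report is described by $O(k\lambda^2)=O(g\lambda^4)=O(\ell/\lambda)$ bits. So
there are only $n^{o(1)}$ triples consisting of $j$, $c$ and a possible report.
For each triple we scan $\T$ and store a compatible type in a table
\textsc{Next}, or an arbitrary type if none is compatible. This takes time
$n^{o(1)}$. Types are always represented by their numbers in the list $\T$. This
gives Algorithm~\ref{alg:signs}.

\begin{algorithm}[ht]
\caption{Signs of all minors}\label{alg:signs}
\begin{algorithmic}[1]
\Function{Signs}{$\bY$}
\State $c\gets$ any element of $\T$
\For{$j=0,\dots,\mu$}
\State Evaluate all $F_{a,\beta}(\bY)$ for $(j,c)$ \Comment{Lemma~\ref{lem:eval}}
\For{$a=1,\dots,k$}
\State Read $i_a$ from the signs of $F_{a,0}(\bY),\dots,F_{a,\mu-1}(\bY)$
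\State $\varphi_a\gets\fl(f_{i_a}(\bY))$
\EndFor
\State $c\gets\textsc{Next}[j,c,(i_a,\varphi_a)_{a\le k}]$
\EndFor
\State\Return $c$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:signs}
After preprocessing in time $n^{1/2+o(1)}$, Algorithm~\ref{alg:signs} takes
$O(\ell\lambda)$ time on any admissible $\bY$. It returns a type $c$ with
$\sgn c_i=\sgn f_i(\bY)$ for all $i$.
\end{proposition}
\noindent\textbf{Proof:} By Proposition~\ref{prop:step} and induction, $c$ is a
$j$-guess for $\tau(\bY)$ at the start of round $j$. The output is thus a
$(\mu+1)$-guess, and \eqref{eq:fl} and \eqref{eq:signs} give the signs.

In one round, the evaluation takes $O(\ell)$ time and reading the indices takes
$O(k\mu)$ time. Each of the $k$ minors $f_{i_a}(\bY)$ is computed directly in
constant time. It is rounded in time $O(\lambda)$, by a binary search for its
leading digit. A round therefore costs $O(\ell)$, and there are $O(\lambda)$
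rounds.\qed

\subsection{Depth of a single point}

For each $c\in\T$ we apply the procedure of Proposition~\ref{prop:minors} to the
signs of $c$ and store the resulting local depth in a table \textsc{Local}. This
again takes time $n^{o(1)}$. If the signs of $c$ do not belong to any matrix,
the entry is arbitrary and is never used. Algorithm~\ref{alg:depth} now
evaluates \eqref{eq:dec}.

\begin{algorithm}[ht]
\caption{Halfspace depth of the origin}\label{alg:depth}
\begin{algorithmic}[1]
\Function{nHD\_Cones}{$\bx_1,\dots,\bx_n$}
\State Build the tables
\State $n_{min}\gets n$
\ForAll{$K\in\mathcal K$} \Comment{Theorem~\ref{thm:dec}}
\State $\bY\gets\bP_K'\bX_{I_K}$, filled up to $g$ columns
\State $c\gets$ \Call{Signs}{$\bY$}
\State $n_{min}\gets\min\{n_{min},\,n_K^++\textsc{Local}[c]\}$
\EndFor
\State\Return $n_{min}$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
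Let $d\ge3$ be fixed, and let $\bz,\bx_1,\dots,\bx_n\in\mathbb Q^d$ be short.
Without any assumption of general position, $\nHD(\bz\,|\,\bX)$ can be computed
deterministically in space $O(n)$ and time
\[
O\!\left(\frac{n^{d-1}\,(\log\log n)^{5d-4}}{(\log n)^{d-2}}\right).
\]
\end{theorem}
\noindent\textbf{Proof:} After the normalization of Section~\ref{sec:theory},
Algorithm~\ref{alg:depth} is correct by Theorem~\ref{thm:dec} and
Propositions~\ref{prop:minors} and~\ref{prop:signs}. The tables take $o(n)$ time
and space. Generating the cones takes time $O((n/g)^{d-1}g)$, and each cone is
processed in time $O(\ell\lambda)$. Since $g=\Theta(\ell/\lambda^5)$, the total
is
\[
O\bigl((n/g)^{d-1}\ell\lambda\bigr)
=O\bigl(n^{d-1}\lambda^{5d-4}/\ell^{d-2}\bigr)\,.
\]
The space bound follows from Theorem~\ref{thm:dec}.\qed

\medskip
The lower bound for sidedness tests does not apply here. Only $O(g\lambda^3)$
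minors per cone are evaluated individually, and all other signs are inferred
from the test polynomials.

\begin{corollary}
Let $d\ge2$ be fixed. For $n$ short points in $\mathbb Q^d$ with labels $\pm1$,
the smallest number of errors of an affine classifier can be computed in time
$O(n^d(\log\log n)^{5d+1}/(\log n)^{d-1})$.
\end{corollary}
\noindent\textbf{Proof:} Let $s_i$ be the label of $\bx_i$. The classifier with
coefficients $\bp\in\R^{d+1}$ errs at $\bx_i$ if $s_i\,\bp'(\bx_i,1)\le0$. So the
smallest number of errors is the depth of the origin w.r.t.\ the points
$-s_i(\bx_i,1)$.\qed

\subsection{Depths of many points}

To order a sample one needs the depths of all its points. Using
Theorem~\ref{thm:main} $n$ times is not the best way to get them. A further
logarithmic factor can be saved, and the plane is then covered as well.

\begin{theorem}\label{thm:many}
Let $d\ge2$ be fixed, and let
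$\bx_1,\dots,\bx_n,\bz_1,\dots,\bz_n\in\mathbb Q^d$ be short. All $n$ depths
$\nHD(\bz_h\,|\,\bX)$ can be computed deterministically in space $O(n)$ and time
\[
O\!\left(\frac{n^{d}\,(\log\log n)^{5d+1}}{(\log n)^{d-1}}\right).
\]
\end{theorem}
\noindent\textbf{Proof:} Let $\hat\bx_i$ and $\hat\bz_h$ be short integer
vectors that are positive multiples of $(\bx_i,1)$ and $(\bz_h,1)$. For
$\bp\in\R^{d+1}$ put $N(\bp)=\#\{i\,|\,\bp'\hat\bx_i\ge0\}$. Then
\begin{equation}\label{eq:lift}
\nHD(\bz_h\,|\,\bX)=\min\{N(\bp)\,|\,\bp'\hat\bz_h>0\}\,.
\end{equation}
Indeed, each such $\bp$ describes a closed halfspace containing $\bz_h$, or all
of $\R^d$. Conversely, an optimal halfspace can be enlarged slightly without
gaining a data point. By a further perturbation, the minimum is attained on a
sign cell of the $2n$ lifted vectors.

We run the construction of Theorem~\ref{thm:dec} for these $2n$ vectors in
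dimension $d+1$, counting only data points in $n_K^+$. Every node of the two
trees corresponds to a cone. For each query $h$ we keep the smallest of the
values offered to it by the following two rules.

At a final cone $K$ we call \textsc{Signs}. We then consult a table addressed by
the returned type and by $g$ bits that mark the query columns of $\bY$. By
Proposition~\ref{prop:minors}, this table can be built in time $n^{o(1)}$ so
that, after adding $n_K^+$, it provides the minimum of $N$ on $K$ and, for each
undecided query $h$, the minimum of $N$ on $\{\bp\in K\,|\,\bp'\hat\bz_h>0\}$.
The latter value is offered to $h$.

For every node we also compute the minimum of $N$ over the final cones below it,
taken as $\infty$ if there are none. It is offered to each query $h$ such that
$\bp'\hat\bz_h>0$ throughout the cone of the node, provided that $h$ is
undecided at the parent or the node is a root.

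Every finite value offered to $h$ equals $N(\bp)$ for some $\bp$ that is
feasible in \eqref{eq:lift}. Conversely, some final cone $K$ meets a sign cell
that is optimal for $h$. If $h$ is undecided in $K$, the first rule offers the
optimum. Otherwise $\bp'\hat\bz_h>0$ throughout $K$, and the second rule offers
the optimum at the highest node on the path to $K$ where this inequality holds
throughout.

The first rule adds $O(g)$ time per final cone, and the second adds one scan of
the parent's list per node. So the bounds are those of Theorem~\ref{thm:main} in
dimension $d+1$.\qed

\section{Conclusions}\label{sec:concl}

For rational data with logarithmically many bits, the exact halfspace depth can
be computed in less time than is needed to list the cells of the underlying
arrangement. The saving is a power of $\log n$ that grows with the dimension,
and degenerate data need no special treatment. The result is asymptotic. The
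parameter $g$ becomes large only for sample sizes far beyond practical ones, and
the algorithms have not been implemented.

The bound on the coordinates keeps the number of types small and allows the test
polynomials to be evaluated modulo few primes. We leave open whether the same
saving is possible for arbitrary real data, and whether a factor larger than
every power of $\log n$ can be saved.

\appendix

\section{Proof of Lemma~\ref{lem:refine}}

A hyperplane \emph{crosses} a segment if the endpoints lie strictly on opposite
sides of it. The members of $H$ that cross a given segment form a \emph{range}.
A range is determined by the faces of the arrangement that contain the two
endpoints. So on any $m'$ members of $H$ there are $O(m'^{\,2D})$ ranges, and
they can be listed in time polynomial in $m'$. In particular, the VC dimension
is bounded in terms of $d$. We use two standard results on such range spaces.
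\begin{itemize}
\item For fixed $\varepsilon>0$, one can compute deterministically in $O(m)$
time an $\varepsilon$-approximation of constant size. This is a subset
$A\subset H$ such that the fractions of $A$ and of $H$ in any range differ by at
most $\varepsilon$ (Matou\v{s}ek, 1995; Chazelle and Matou\v{s}ek, 1996). The
algorithm accesses the ranges only through the listing routine.
\item There is an $s=O(\rho\log\rho)$ such that, with probability at least
$1/2$, a sample of $s$ independent uniform elements of $A$ meets every range that
contains at least the fraction $1/(d^2\rho)$ of $A$ (Haussler and Welzl, 1987).
\end{itemize}
We take $\varepsilon=\min\{s^{-D},1/(d^2\rho)\}$ and fix $\rho$ at the end.

A sample cuts the closure of $\Delta$ into a polyhedral complex. We take its
barycentric subdivision, using for each face the mean of its vertices. There is
one simplex for each flag $G_0\subset\dots\subset G_D$ of faces with
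$\dim G_j=j$. All vertices are obtained from short numbers by $O(1)$ arithmetic
operations, so they are short.

No sampled hyperplane crosses an edge of one of these simplices. If the sample
has the property in the second item, each edge is therefore crossed by at most
$2m/(d^2\rho)$ members of $H$. A hyperplane that meets an open simplex crosses
one of its $\binom d2$ edges. So each simplex is met by at most $m/\rho$ members
of $H$.

Next we count the flags. For $j=1,\dots,D$ choose a hyperplane $h_j$ that
contains $G_{j-1}$ but not $G_j$, among the sampled hyperplanes and the $d$ facet
hyperplanes of $\Delta$. Choose a facet hyperplane whenever possible. By
downward induction, the affine hull of $G_{j-1}$ is $h_j\cap\dots\cap h_D$. Given
$G_{j-1}$ and the affine hull of $G_j$, the face $G_j$ is determined by the side
of $h_j$ on which it lies. Hence each tuple $(h_1,\dots,h_D)$ arises from at most
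$2^D$ flags.

If $G_0$ lies on the boundary of $\Delta$, some facet hyperplane contains $G_0$
but not $G_D$, so the tuple includes a facet hyperplane. There are at most
$Dd(s+d)^{D-1}$ such tuples. Let $v_S$ be the number of ordered $D$-tuples of
sample positions whose hyperplanes intersect in a single point of $\Delta$. The
number of simplices is then at most
\[
2^D\bigl(v_S+Dd(s+d)^{D-1}\bigr)\,.
\]

To bound $v_S$, consider $D$ independent uniform elements of $H$. They intersect
in a single point of $\Delta$ with probability $v/m^D$. Replace them, one at a
time, by uniform elements of $A$. If all but one of the hyperplanes are fixed,
the event is either impossible or says that the remaining hyperplane crosses a
fixed segment. This segment is the part in $\Delta$ of the line common to the
others. So each replacement changes the probability by at most $\varepsilon$.
Only tuples of distinct sample positions contribute to $v_S$, and therefore
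\[
\mathrm E\,v_S\le s^D\bigl(v/m^D+D\varepsilon\bigr)\le s^Dv/m^D+D\,.
\]
By Markov's inequality, $v_S$ is at most three times this bound with probability
at least $2/3$. Hence some sample has the property in the second item and also
produces at most
\[
3\cdot2^Ds^D\,v/m^D+2^D\bigl(3D+Dd(s+d)^{D-1}\bigr)
\]
simplices. The second summand is $O((\rho\log\rho)^{D-1})$. We fix $\rho$ so
large that it is at most $\rho^D/2$, and put $C=3\cdot2^Ds^D$.

There are only $O(1)$ possible samples from $A$. For each of them we build the
subdivision and check in $O(m)$ time whether every simplex is met by at most
$m/\rho$ members of $H$. Among the subdivisions that pass, we return one with the
fewest simplices.\qed

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alman, J., Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.
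\item Baran, I., Demaine, E.D., P\u{a}tra\c{s}cu, M. (2008). Subquadratic algorithms for 3SUM. \emph{Algorithmica} 50.
\item Bremner, D., Chen, D., Iacono, J., Langerman, S., Morin, P. (2008). Output-sensitive algorithms for Tukey depth and related problems. \emph{Statistics and Computing} 18.
\item Cardinal, J., Chan, T.M., Iacono, J., Langerman, S., Ooms, A. (2019). Subquadratic encodings for point configurations. \emph{Journal of Computational Geometry} 10.
\item Chan, T.M. (2020). More logarithmic-factor speedups for 3SUM, (median,+)-convolution, and some geometric 3SUM-hard problems. \emph{ACM Transactions on Algorithms} 16.
\item Chan, T.M., Zheng, D.W. (2022). Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. \emph{Proc.\ SODA}. arXiv:2111.03744.
\item Chazelle, B. (1993). Cutting hyperplanes for divide-and-conquer. \emph{Discrete \& Computational Geometry} 9.
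\item Chazelle, B., Matou\v{s}ek, J. (1996). On linear-time deterministic algorithms for optimization problems in fixed dimension. \emph{Journal of Algorithms} 21.
\item Cormode, G., Muthukrishnan, S. (2005). What's hot and what's not: tracking most frequent items dynamically. \emph{ACM Transactions on Database Systems} 30.
\item Donoho, D.L., Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. \emph{Annals of Statistics} 20.
\item Dutta, S., Polak, A., Schmidt, J. (2026). Fine-grained complexity of finding collinear points and arithmetic progressions. arXiv:2612.35694.
\item Dyckerhoff, R., Mozharovskyi, P. (2016). Exact computation of the halfspace depth. \emph{Computational Statistics \& Data Analysis} 98. arXiv:1411.6927.
\item Edelsbrunner, H., Guibas, L.J. (1989). Topologically sweeping an arrangement. \emph{Journal of Computer and System Sciences} 38.
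\item Edelsbrunner, H., O'Rourke, J., Seidel, R. (1986). Constructing arrangements of lines and hyperplanes with applications. \emph{SIAM Journal on Computing} 15.
\item Erickson, J., Seidel, R. (1995). Better lower bounds on detecting affine and spherical degeneracies. \emph{Discrete \& Computational Geometry} 13.
\item Fischer, N. (2026). Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162.
\item Grigoriev, D. (2000). Topological complexity of the range searching. \emph{Journal of Complexity} 16.
\item Haussler, D., Welzl, E. (1987). $\varepsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry} 2.
\item Johnson, D.S., Preparata, F.P. (1978). The densest hemisphere problem. \emph{Theoretical Computer Science} 6.
\item Kedlaya, K.S., Umans, C. (2011). Fast polynomial factorization and modular composition. \emph{SIAM Journal on Computing} 40.
\item Matou\v{s}ek, J. (1995). Approximations and optimal geometric divide-and-conquer. \emph{Journal of Computer and System Sciences} 50.
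\item Miller, K., Ramaswami, S., Rousseeuw, P., Sellar\`es, J.A., Souvaine, D., Streinu, I., Struyf, A. (2003). Efficient computation of location depth contours by methods of computational geometry. \emph{Statistics and Computing} 13.
\item Munteanu, A., Omlor, S., Phillips, J.M. (2026). Hardness of high-dimensional linear classification. arXiv:2603.19061.
\item Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. \emph{Journal of Symbolic Computation} 13.
\item Rousseeuw, P.J., Hubert, M. (1999). Regression depth. \emph{Journal of the American Statistical Association} 94.
\item Rousseeuw, P.J., Ruts, I. (1996). Algorithm AS 307: Bivariate location depth. \emph{Applied Statistics} 45.
\item Rousseeuw, P.J., Struyf, A. (1998). Computing location depth and regression depth in higher dimensions. \emph{Statistics and Computing} 8.
\item Tukey, J.W. (1975). Mathematics and the picturing of data. \emph{Proc.\ International Congress of Mathematicians}, Vol.~2.
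\item Valiant, L.G., Vazirani, V.V. (1986). NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science} 47.
\end{list}}

\end{document}
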